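# A Conditional Dichotomy for Learning to Rank with Fixed WSTL Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted Signal Temporal Logic (WSTL) provides scoring functions that never rank a violating trajectory above a satisfying one. Recent work shows that joining copies of a formula by conjunction and disjunction can increase the number of rankings it expresses. We prove that the same operation can make learning tractable, and we determine when. Fix a formula template and let its time intervals grow. Signals are drawn independently from an arbitrary distribution, and every pair is compared according to an unknown weighting of the formula, with arbitrary monotone noise. If the template satisfies a syntactic condition that we call alternation-freeness, a polynomial-time algorithm learns an accurate ranking and returns a combination of copies of the formula. Every other template, provided its predicates are thresholds on distinct signal coordinates, is at least as hard to learn as DNF formulas, whatever form the output takes. For such predicates this is a complete dichotomy, assuming that DNF is not learnable in polynomial time. The copies are needed: unless NP = RP, no bounded number of them suffices for a conjunction of two reachability tasks.

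## I. Introduction

WSTL attaches positive weights to the operators of a temporal specification [2]. The weights change the robustness of a trajectory but not its sign, so they can be fitted to human preferences without weakening the specification [3]. Existing methods fit them by gradient descent, random sampling, or mixed-integer programming [3], [4]. We know of no polynomial-time learning guarantee for these methods as the horizon grows. Karagulle, Cardona, Ozay, and Vasile [1] recently asked whether WSTL is theoretically justified as a scoring function. They studied which rankings a formula can express and observed that $\phi\lor\phi$ can express more than $\phi$. A justification also needs a way to find a good scoring function from data. This raises two questions: $(i)$ for which specifications can a user's ranking be learned efficiently, and $(ii)$ does copying a formula help with learning, even when one copy already expresses the user's preferences?

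We answer both questions for fixed templates with growing time intervals. The deciding property is *alternation*: an operator with learned time weights lies below a temporal operator of the opposite type, as in $\Diamond\square\mu$, or inside the left operand of an Until or Release. Without alternation, a combination of copies can be learned in polynomial time from noisy comparisons among independently sampled signals. No margin or bound on the user's weights is required. With alternation and predicates on distinct coordinates, any efficient learner would also learn DNF formulas. That is impossible under standard cryptographic or average-case assumptions [12], [13].

The closest precedent is due to Pitt and Valiant [5]: $k$-term DNF is hard to learn in its own representation and easy to learn as $k$-CNF. Our setting adds real weights, nested operators, and unobserved scores, and the output must be a single scoring function equivalent to the specification. Balcan, Vitercik, and White [6] learn comparators from separators for pairs of landmarks. We also start from pairwise separators. We assemble them into one homogeneous score using inequalities of the kind found in revealed preference theory [7]. Our separation procedure uses recursion on restrictions, as in [8], and Occam's razor [9]. The treatment of noise follows the analysis of Borda counts in [10]. The hardness proofs adapt the multiple-instance encoding of DNF [11] and the coloring reductions of [5], [15].

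## II. Preliminaries

Signals are discrete-time and vector-valued. Formulas are in positive normal form. They are built from literals by $\land$, $\lor$, Always $\square$, Eventually $\Diamond$, Until $\mathbf U$, and its dual, Release $\mathbf R$. The literals $\mu$ and $\lnot\mu$ have values $h_\mu(s(t))$ and $-h_\mu(s(t))$. With positive weights and the conventions of [1], weighted robustness is

$$
\begin{aligned}
r(s,\textstyle\bigwedge_i\phi_i,t)&=\min_i w_i\,r(s,\phi_i,t),\\
r(s,\square_{[a,b]}\phi,t)&=\min_{a\le\tau\le b}w_\tau\,r(s,\phi,t+\tau),\\
r(s,\phi_1\mathbf U_{[a,b]}\phi_2,t)&=\max_{a\le\tau\le b}\min\Big(w^1_\tau\min_{0\le\tau'\le\tau}r(s,\phi_1,t+\tau'),\ w^2_\tau\,r(s,\phi_2,t+\tau)\Big).
\end{aligned}
\tag{1}
$$

Exchanging $\min$ and $\max$ gives $\lor$, $\Diamond$, and $\mathbf R$. We call $\Diamond,\mathbf U$ *existential* and $\square,\mathbf R$ *universal*. We write $r(s,\phi_w)$ for the value at time $0$ under the valuation $w$, and $\rho(s,\phi)$ for the value under unit weights.

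Unfolding (1) gives the *computation tree*. Its internal nodes are minima and maxima, and its leaves are literals at particular times. The *base weight* of a leaf is the product of the weights on its path [1]. The sign of each node's value does not depend on the weights.

A *template* is a formula whose intervals and weights are unspecified. Each $\square$ and $\Diamond$ is marked *tunable* or *frozen*, and a frozen operator has all its weights equal to one. All other operators are tunable. The default setting of [1] has no frozen operators. A *$T$-instance*, for $T\ge2$, assigns to each temporal operator an interval within $[0,T]$.

The template is fixed throughout, and constants in $O(\cdot)$ may depend on it. In particular, the computation tree has $T^{O(1)}$ nodes. An algorithm receives a signal as the list of its literal values, which are rationals of at most $B$ bits. Logarithms are in base two.

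## III. Learnability of WSTL Templates

Let $\phi$ be a $T$-instance. The user has a score $f=r(\cdot,\phi_{w^*})$ for an unknown positive real valuation $w^*$, and prefers $s$ to $s'$ with probability

$$\pi(s,s')=G(f(s),f(s')).$$

The unknown function $G:\mathbb R^2\to[0,1]$ is nondecreasing in its first argument and satisfies $G(a,b)+G(b,a)=1$. This includes the Bradley–Terry and Thurstone models, answers flipped with a constant probability below $1/2$, and noiseless answers with random tie-breaking.

The learner draws $m$ independent signals from an unknown distribution $\mathcal D$. It observes one comparison for each pair, and these outcomes are independent given the signals. The error of a score $H$ is

$$
\operatorname{err}(H)=\mathbb E_{s,s'\sim\mathcal D}\Big[\,|2\pi(s,s')-1|\cdot\mathbf 1\big\{(H(s)-H(s'))(f(s)-f(s'))\le0\big\}\Big].
$$

This bounds how much more often $H$ mispredicts a fresh comparison than $f$ does. Without noise, it is the probability that the user strictly orders a random pair and $H$ fails to reproduce that order.

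**Definition 1 (Efficient learnability).** A template is *efficiently learnable* if a randomized algorithm, given any $T$-instance and $\varepsilon,\delta\in(0,1)$, outputs $H$ with $\operatorname{err}(H)\le\varepsilon$ with probability at least $1-\delta$, for all $\mathcal D,w^*,G$. Both learning and evaluating $H$ must take time polynomial in $T,B,1/\varepsilon,1/\delta$.

**Definition 2 (Replication).** A *copy* of $\phi$ is a function $\alpha\,r(\cdot,\phi_w)$ with $\alpha>0$. A *replication* of size $S$ is a min/max expression whose $S$ leaves are copies, each with its own $\alpha$ and $w$.

A replication is the weighted robustness of a formula built from $\phi$ by $\land$ and $\lor$. That formula is Boolean-equivalent to $\phi$, and its robustness has the sign of $\rho(s,\phi)$ on every signal. The safety guarantee of WSTL is therefore preserved exactly.

**Definition 3 (Alternation).** A template is *alternating* if some tunable temporal operator lies

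1. in an operand of a temporal operator of the opposite type, or
2. in the left operand of an Until or Release.

Otherwise it is *alternation-free*.

**Example 1.** Every template without nested temporal operators is alternation-free. So are $\Diamond(\mu_1\land\Diamond(\mu_2\land\Diamond\mu_3))\land\square\mu_4$ and $\mu_1\mathbf U(\mu_2\mathbf U\mu_3)$. The templates $\Diamond\square\mu$ and $\square(\lnot\mu_1\lor\Diamond\mu_2)$ are alternating exactly when the inner temporal operator is tunable.

**Theorem 1 (Dichotomy).** *Fix a template.*

*(a) If it is alternation-free, it is efficiently learnable by an algorithm that outputs a replication. The algorithm uses*

$$m=T^{O(1)}\,\varepsilon^{-3}\log^{O(1)}\!\big(2/(\varepsilon\delta)\big)$$

*signals. The predicates are arbitrary and may be repeated.*

*(b) Suppose it is alternating and its literal occurrences are threshold predicates on distinct signal coordinates. If it is efficiently learnable, even only from noiseless comparisons, then polynomial-size DNF formulas are PAC learnable in polynomial time under arbitrary distributions.*

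Daniely and Vardi [12] prove that, if local pseudorandom generators of every polynomial stretch exist, no polynomial-time algorithm learns DNF formulas with $\omega(1)$ terms. Under that assumption, a template with predicates as in (b) is efficiently learnable if and only if it is alternation-free.

Section IV proves (a). Section V proves (b) and shows that the number of copies in (a) cannot in general be bounded, unless NP = RP.

## IV. Learning Alternation-Free Templates

In this section, $\phi$ is a $T$-instance of an alternation-free template with $q$ syntax nodes. We first decompose its robustness into pieces with at most $q$ parameters each. We then use these pieces to separate two sets of signals, join the separators into one score, and bound the error of that score.

*a) Pruned inputs:* We use structural pruning [4] in the following form. Suppose $\rho(s,\phi)>0$. A node of the computation tree is *live* if it and all its ancestors have positive values. Let $z_\ell(s)$ be the literal value at leaf $\ell$ if that leaf is live, and $0$ otherwise. These numbers do not depend on the weights.

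All children of a live minimum are live. A live maximum is attained at a live child. A non-live node has no live descendants. By induction, evaluating the tree on $z(s)$ preserves the value of every live node and gives $0$ at all other nodes. For signals of positive robustness, we evaluate the tree in this way throughout the section.

*b) Blocks and slices:* Removing the outermost layer of $\land$ and $\lor$ leaves subformulas $\psi_1,\dots,\psi_c$, called *blocks*. Each is a literal or has a temporal root. Pushing the outer weights down writes any copy as

$$\alpha\,r(s,\phi_w)=L(A_1(s),\dots,A_c(s)),\tag{2}$$

where $L$ is an unweighted min/max expression and $A_j(s)$ is a positive multiple of the value of $\psi_j$ on $z(s)$.

A *selection* $\sigma$ for $\psi_j$ chooses one offset $\tau$ for each tunable temporal operator of $\psi_j$. There are at most $n=(T+1)^q$ selections. Delete from the tree of $\psi_j$ the branches with the other offsets. All remaining leaves that come from the same literal occurrence $\lambda$ have the same base weight, which we write as $1/\theta_\lambda$. The remaining tree therefore computes an unweighted min/max expression in the numbers

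$$z_\ell(s)/\theta_{\lambda(\ell)}.$$

We call this function the *slice* $g_{j,\sigma,\theta}$. We allow any parameters $\theta_\lambda\in(0,\infty]$, with $z/\infty=0$.

**Lemma 1 (Decomposition).** *Each $A_j$ in (2) is a maximum or a minimum of at most $n$ slices.*

*Proof.* A literal is a single slice. Suppose the root of $\psi_j$ is existential. We show by induction that any node evaluating a subformula $\chi$ of $\psi_j$ equals the maximum of its sliced values over all selections in $\chi$.

This is immediate if $\chi$ contains no tunable temporal operator. Otherwise, by Definition 3, the root of $\chi$ is $\land$, $\lor$, $\Diamond$, or an Until whose left operand contains no tunable temporal operator. For $\lor$ and $\Diamond$, tunable or frozen, the claim follows because maxima commute. For $\land$, the operands have separate selections, so

$$\min_i\max_{\sigma_i}x_{i,\sigma_i}=\max_{(\sigma_i)_i}\min_i x_{i,\sigma_i}.$$

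For Until, the left operand does not depend on the selection, and we use $\min(x,\max_\sigma y_\sigma)=\max_\sigma\min(x,y_\sigma)$ at each offset. For a universal root, exchange minima and maxima. ∎

**Lemma 2 (Slices are limits of copies).** *Given a slice with parameters in $\mathbb Q_{>0}\cup\{\infty\}$, finitely many signals of positive robustness, and a rational $\kappa>0$, one can compute a copy of $\phi$ within $\kappa$ of the slice on those signals. The time is polynomial in $T$ and the bit length of these data.*

*Proof.* Replacing infinite parameters by $\Theta$ changes the slice by at most $\max_{\ell,s}z_\ell(s)/\Theta$. We may thus assume that all parameters are finite. Choose $\Gamma\ge2$ so that they and all nonzero $z_\ell(s)$ lie in $[1/\Gamma,\Gamma]$.

Call a branch *discarded* if it leaves the path from the root to $\psi_j$, or if it has an offset not chosen by $\sigma$. For an operator of height $h$ in the syntax tree, where literals have height $0$, give its discarded branches the weight

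- $M^{2^h}$ if the operator is $\land$, $\square$, or $\mathbf R$;
- $M^{-2^h}$ if the operator is $\lor$, $\Diamond$, or $\mathbf U$.

For Until and Release this applies to both weights at the offset. For each literal occurrence $\lambda$ of $\psi_j$, set the last tunable weight on its retained path to $1/\theta_\lambda$, using $\alpha$ if there is no such weight. Frozen operators are unary, so this weight affects no other literal occurrence. Set all remaining weights to one.

Take $M\ge2\Gamma^4$. Since $\sum_{i=1}^{h-1}2^i=2^h-2$, any positive operand value of an operator of height $h$ lies between $\Gamma^{-2}M^{-(2^h-2)}$ and $\Gamma^2M^{2^h-2}$. Thus a discarded branch contributes at most $\Gamma^2/M$ to a maximum and at least $M/\Gamma^2$ to a live minimum.

We claim that every retained node is within $\Gamma^2/M$ of its value after deleting all discarded branches. The latter value lies in $[0,\Gamma^2]$. Below a weight $1/\theta_\lambda$ nothing is discarded, so errors pass only through unit weights. At a non-live node, both values are zero. At a maximum, the discarded branches contribute at most $\Gamma^2/M$. At a live minimum, the retained branches contribute at most $2\Gamma^2\le M/\Gamma^2$, so the discarded ones have no effect. The claim follows by induction, and a value of $M$ with polynomially many bits gives the required accuracy. ∎

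It therefore suffices to construct min/max expressions in slices.

### A. Separating Two Sets of Signals

The number of candidate slices will grow polynomially with the sample size. To generalize, a separator must use far fewer slices than this, and to give a replication it must use no negation. The next lemma meets both requirements.

Let $P,N$ be disjoint finite sets and let $\mathcal F$ be a list of Boolean functions on $P\cup N$. Call $(P,N)$ *$c$-separable* if some function $L(A_1,\dots,A_c)$ equals $1$ on $P$ and $0$ on $N$, where $L$ is monotone and each $A_j$ is a conjunction or disjunction of at most $n$ members of $\mathcal F$.

**Lemma 3 (Monotone separation).** *Fix $c\ge0$. Let $\Lambda$ be an integer at least $\max\{3,\log(|\mathcal F|+5),\log(|P|+|N|+1)\}$. There is a randomized algorithm, polynomial in $|P|,|N|,|\mathcal F|,n,\Lambda$, that either reports failure or returns an $\land/\lor$ formula over $\mathcal F\cup\{0,1\}$ that separates $P$ from $N$ and has at most*

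$$d_c=(24n\Lambda^2)^{2^c-1}$$

*leaves. On $c$-separable inputs, it succeeds with probability at least $1/2$.*

*Proof.* For $c=0$, try both constants. For $c\ge1$, we may assume that $A_c$ is a conjunction. The other case follows by exchanging $P$ and $N$, complementing $\mathcal F$, and dualizing the output, and the algorithm tries both cases.

Put $d=d_{c-1}$ and $u=3d\Lambda$. Repeat each recursive call three times, so that it fails with probability at most $1/8$ on a $(c-1)$-separable input. Maintain the set $N'\subseteq N$ of points not yet rejected. In one round, form the following candidates.

1. For each $g\in\mathcal F$, recurse on $(P\cap\{g=0\},\,N'\cap\{g=0\})$. If the result is $h_g$, form $g\lor h_g$.
2. Draw $u$ independent uniform points from $N'$, recurse on $P$ and these points, and take the result, if any, as a candidate.

Every candidate accepts all of $P$ and has at most $2d$ leaves. If some candidate rejects at least a fraction $1/(4nu)$ of $N'$, keep one such candidate and remove the points it rejects. We show that this happens with probability at least $1/2$ when $(P,N)$ is $c$-separable.

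Suppose some conjunct $g$ of $A_c$ vanishes on at least that fraction of $N'$. On $\{g=0\}$, the function $L(A_1,\dots,A_{c-1},0)$ is a separator. Hence step 1 gives a suitable candidate with probability at least $7/8$.

Otherwise, $A_c$ vanishes on less than a fraction $1/(4u)$ of $N'$. With probability at least $3/4$, it equals $1$ on all the sampled points. In that event $L(A_1,\dots,A_{c-1},1)$ rejects these points, and it accepts $P$ by monotonicity. The call in step 2 then fails with probability at most $1/8$.

Prefix notation shows that there are at most $(|\mathcal F|+5)^{2d}\le2^{2d\Lambda}$ formulas with at most $d$ leaves. The probability that one of them rejects all the sampled points, but less than half of $N'$, is at most $2^{2d\Lambda-u}\le1/8$. Step 2 therefore gives a suitable candidate with probability at least $1-1/4-1/8-1/8=1/2$.

After at most $4nu\Lambda$ successful rounds, $N'$ is empty, because $e^{-\Lambda}|N|<1$. Allow $16nu\Lambda$ rounds. By Markov's inequality, these suffice with probability at least $1/2$. Return the conjunction of the kept candidates, or the constant $1$ if $N$ was empty. Its size is at most $4nu\Lambda\cdot2d=24n\Lambda^2d^2=d_c$. The recursion has constant depth and polynomial branching. ∎

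We now obtain a separator whose ratio is at least as good as that of every valuation of $\phi$.

**Lemma 4 (Ratio separation).** *Let $P,N$ be nonempty, possibly overlapping sets of at most $m\ge2$ signals of positive robustness. In randomized polynomial time, with probability at least $1/2$, one can find a min/max expression $g$ in at most $S_0=(T\log m)^{O(1)}$ slices such that, for every valuation $w$,*

$$\min_{s\in P}g(s)\ge1,\qquad \max_{s\in N}g(s)\le\frac{\max_{s\in N}r(s,\phi_w)}{\min_{s\in P}r(s,\phi_w)}.\tag{3}$$

*Proof.* Let $V$ consist of $\infty$ and all positive values $z_\ell(s)$ with $s\in P$. List all slices with parameters in $V$. There are $(mT)^{O(1)}$ of them, since each has at most $q$ parameters. Let $C$ be the set of their values on $N$.

For $\beta\in C$, turn each listed slice $g$ into a Boolean function on the disjoint union of $P$ and $N$, using $\mathbf 1\{g\ge1\}$ on $P$ and $\mathbf 1\{g>\beta\}$ on $N$. This translation takes minima to conjunctions and maxima to disjunctions. Run Lemma 3 for every $\beta\in C$, with $\Lambda=O(\log(mT))$, and keep the result for the smallest successful $\beta$. Both sets are nonempty, so constants can be eliminated from that result. It then gives an expression in slices that is at least $1$ on $P$ and at most $\beta$ on $N$. Its size is at most $d_c=(T\log m)^{O(1)}$.

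Fix $w$ and let $F$ be the multiple of $r(\cdot,\phi_w)$ with $\min_PF=1$. Expand $F$ by (2) and Lemma 1. Round every slice parameter up to the nearest element of $V$, and call the result $F'$. Rounding preserves every test $z_\ell(s)\ge\theta_\lambda$ for $s\in P$, so $F'\ge1$ on $P$. It cannot increase any value, so

$$\beta_w:=\max_NF'\le\max_NF.$$

Moreover, $\beta_w\in C$, and $F'$ shows that the input for $\beta_w$ is $c$-separable. As $C$ is finite, some $w$ minimizes $\beta_w$. The run for this value succeeds with probability at least $1/2$, which gives (3). ∎

### B. From Separators to One Scoring Function

The separators have unrelated scales, and the user's scores are never observed. The ratio guarantee (3) lets us compute compatible scales.

**Theorem 2 (Fitting grouped preferences).** *Let $X_1,\dots,X_K$ contain $m\ge2$ signals in total, and let $E\subseteq\{1,\dots,K\}^2$. Suppose some $f=r(\cdot,\phi_w)$ satisfies*

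$$f(s)>f(s')\quad\text{whenever }s\in X_j,\ s'\in X_l,\ (j,l)\in E.\tag{4}$$

*Then, with probability at least $1-\delta$ and in time polynomial in $T,B,m,K,\log(1/\delta)$, one can find a replication of size at most $2K^2S_0$ that satisfies (4).*

*Proof.* First assume that all signals have positive robustness, and discard empty groups. For every $k,l$, including $k=l$, apply Lemma 4 to $(X_k,X_l)$. By repeating each call and keeping its best result, we obtain expressions $g_{kl}$ that all satisfy (3) with probability at least $1-\delta/2$. Put $\beta_{kl}=\max_{X_l}g_{kl}$. For positive numbers $a_k$, define

$$H=\max_k\min_l\,a_k\,g_{kl}.$$

Then $H\ge a_j$ on $X_j$ and $H\le\max_ka_k\beta_{kl}$ on $X_l$. Thus $H$ satisfies (4) whenever

$$a_j>\gamma_{jk}a_k\quad\text{for all }j,k,\qquad\text{where }\gamma_{jk}=\max_{l:(j,l)\in E}\beta_{kl}\tag{5}$$

and an empty maximum is zero. This system is feasible. Indeed, for $a_k^*=\min_{X_k}f$ and $(j,l)\in E$, (3) and (4) give

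$$a_k^*\beta_{kl}\le\max_{X_l}f<a_j^*.$$

To solve (5), regard $\gamma_{jk}$ as the weight of an arc from $j$ to $k$. Feasibility implies that every cycle, including every loop, has product less than one. Let $Q$ be the product of the denominators of all the $\gamma_{jk}$. Each simple cycle has product at most $1-1/Q$. After multiplying every arc weight by $\omega=1+1/(KQ)$, its product is at most $e^{1/Q}(1-1/Q)\le1$.

Let $a_j$ be the largest product of these new weights along a walk starting at $j$, counting the empty walk as $1$. Walks with fewer than $K$ arcs suffice, so dynamic programming computes $a_j$ in polynomial time. We have $a_j\ge1$ and $a_j\ge\omega\gamma_{jk}a_k$, which imply (5).

The values of $H$ on the sample are rationals of polynomial bit length. Use Lemma 2 to replace each scaled slice by a copy, with error less than a third of the smallest gap that $H$ achieves in (4). Minima and maxima do not increase uniform error. The result is a replication of size at most $K^2S_0$ that satisfies (4).

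Now allow arbitrary signs. Apply the construction to the positive signals in each group, obtaining $H^+$. The positive normal form of $\lnot\phi$ is also alternation-free, and its weighted robustness is the negative of that of $\phi$. Apply the construction to it, using the negative signals and reversing $E$. Negating the result gives a replication $H^-$ of $\phi$. If either sign is absent, use any copy in its place.

Choose $\kappa>0$ with $\kappa|H^-|\le|H^+|$ on the sample. The replication $\max(H^+,\kappa H^-)$ equals $H^+$ on the positive sample signals and $\kappa H^-$ on the negative ones. It orders signals of different signs as $f$ does. Finally, (4) never compares two signals of robustness zero. ∎

### C. Noisy Comparisons and Generalization

We form the groups from the *Borda score* $b(s)=\mathbb E_{s'\sim\mathcal D}\,\pi(s,s')$, which is a nondecreasing function of $f(s)$. Pairs with close Borda scores contribute little error.

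**Lemma 5.** *For every $\eta>0$,*

$$\mathbb E\big[\,|2\pi(s,s')-1|\cdot\mathbf 1\{|b(s)-b(s')|\le\eta\}\big]\le16\eta.$$

*Proof.* The function $\Delta=2\pi-1$ is antisymmetric. For fixed $s,s'$, monotonicity of $G$ implies that $\Delta(s,v)-\Delta(s',v)$ does not change sign as $v$ varies. Hence

$$\mathbb E_{v\sim\mathcal D}|\Delta(s,v)-\Delta(s',v)|=2|b(s)-b(s')|.$$

Let $I_j=\{s:j\eta\le b(s)<(j+2)\eta\}$ have probability $p_j>0$. Draw $s,s',v,v'$ independently from $\mathcal D$ conditioned on $I_j$. Since $\Delta(s',v')$ has mean zero, Jensen's inequality gives

$$
\begin{aligned}
\mathbb E|\Delta(s,v)|&\le\mathbb E|\Delta(s,v)-\Delta(s',v')|\\
&\le\mathbb E|\Delta(s,v)-\Delta(s',v)|+\mathbb E|\Delta(s',v)-\Delta(s',v')|\le8\eta/p_j.
\end{aligned}
$$

So $I_j\times I_j$ contributes at most $8\eta p_j$. These squares cover all pairs with $|b(s)-b(s')|\le\eta$, and $\sum_jp_j\le2$. ∎

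*Proof of Theorem 1(a).* Let $K=\lceil96/\varepsilon\rceil$ and $\eta=3/K$, and take an even $m\ge K$. Let $\hat b_i$ be the fraction of its $m-1$ comparisons that $s_i$ wins. Conditional on $s_i$, these outcomes are independent with mean $b(s_i)$. By Hoeffding's inequality,

$$|\hat b_i-b(s_i)|\le1/(2K)\quad\text{for all }i,\tag{6}$$

except with probability at most $2m\,e^{-(m-1)/(2K^2)}$.

Put $s_i$ in group $\lfloor K\hat b_i\rfloor\in\{0,\dots,K\}$, and let $E=\{(j,l):j\ge l+2\}$. Under (6), every pair ordered by $E$ is strictly ordered by $b$, and hence by $f$. Theorem 2, run with failure probability $\delta/3$, returns a replication $H$ of size at most $S=2(K+1)^2S_0$ that respects $E$. This is the learner's output.

For any replication $H$, set

$$Z_H=\{(s,s'):b(s)-b(s')>\eta,\ H(s)\le H(s')\}.$$

Under (6), $b(s_i)-b(s_j)>\eta$ implies $\hat b_i-\hat b_j>2/K$, so this pair is ordered by $E$. Thus the set $Z_H$ of the output contains none of the $m/2$ independent pairs $(s_{2i-1},s_{2i})$.

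Let $\Pi$ be the largest number of traces on $m$ pairs of the sets $Z_H$, as $H$ ranges over replications of size at most $S$. We use the double-sampling bound [9]: for $k\ge8/\xi$, the probability that $k$ independent points miss some member of a class with measure greater than $\xi$ is at most $2\cdot2^{-\xi k/2}$ times the maximum number of traces on $2k$ points. With $k=m/2$ and $\xi=\varepsilon/4$, this probability is at most $2\Pi\,2^{-\varepsilon m/16}$.

To bound $\Pi$, let $\phi$ have $p$ weights and $J$ computation-tree leaves, both $T^{O(1)}$. There are at most $16^S$ shapes of binary min/max expressions of size at most $S$. Fix a shape and $2m$ signals. Their order under $H$ is determined by the order of at most $2mSJ$ products of a base weight and a literal value. The signs of these products are fixed. Their order is therefore determined by the signs of at most $(2mSJ)^2$ affine functions of at most $S(p+1)$ logarithmic weights. Any $a$ affine functions in $d$ variables have at most $(2a+1)^d$ sign patterns. Hence

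$$\Pi\le16^S\big(2(2mSJ)^2+1\big)^{S(p+1)},\qquad \log\Pi\le K^2(T\log m)^{O(1)}.$$

A sample size of the stated order makes both the Hoeffding bound and the double-sampling bound at most $\delta/3$. With probability at least $1-\delta$, Lemma 5 then gives

$$\operatorname{err}(H)\le16\eta+2\Pr[Z_H]\le\varepsilon/2+\varepsilon/2.$$

The running time follows from Theorem 2. ∎

## V. Hardness of Learning WSTL Templates

### A. Alternating Templates

We encode a DNF formula in the weights and its input in the signal. By adding a variable for each negated input and repeating terms, it suffices to consider

$$\Psi(y)=\bigvee_{j=0}^{k-1}C_j(y),\qquad y\in\{0,1\}^n,$$

where each $C_j$ is a nonempty conjunction of unnegated variables. We identify $C_j$ with a subset of $\{0,\dots,n-1\}$.

**Lemma 6 (Encoding DNF).** *Fix a template as in Theorem 1(b). Given $n,k$, one can construct an instance $\phi$ with $T=O(k^2n)$ and a polynomial-time map $y\mapsto s_y$ with the following property. For every such $\Psi$, some valuation $w$ satisfies*

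$$r(s_y,\phi_w)=(1+\Psi(y))^{\pm1}\quad\text{for all }y,$$

*where the sign of the exponent depends only on the template.*

*Proof.* Let $O'$ be a tunable temporal operator that witnesses alternation, and let $O$ be the corresponding operator above it. Since the literals use distinct coordinates, we can prescribe their values independently. All values will be positive. Taking reciprocals of all values and weights exchanges minima and maxima, so we may assume that $O'$ is universal. There are three cases.

1. $O$ is $\Diamond$, or $O$ is an Until with $O'$ in its right operand.
2. $O$ is a Release with $O'$ in its left operand.
3. $O$ is an Until with $O'$ in its left operand.

Choose a path from the root through $O$ and $O'$ to a literal, using the right operand of $O'$ if it is a Release. Give all other temporal operators the interval $[0,0]$. Weights not specified below equal one.

Let $\Omega=2^{k+1}$. In every subformula hanging off the path, give all literals the constant value $\Omega$ if the subformula hangs from $\land$ or $\mathbf U$, and $1/\Omega$ if it hangs from $\lor$ or $\mathbf R$. All values along the path will lie in $[1/\Omega,\Omega]$, so these subformulas have no effect. In particular, every operator on the path other than $O,O'$ passes its value on unchanged.

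Set $e_i=1$ in cases 1 and 2, and $e_i=2^{-i}$ in case 3. For $0\le i,j<k$ and $0\le a<n$, give the last literal the values

$$
x\big(k(jn+a)+i\big)=\begin{cases}e_i(1+y_a),&j=i,\\ 2e_i,&j\ne i,\end{cases}
$$

and put $x(t)=2$ for $t\ge k^2n$. Give $O'$ the interval $[0,k^2n-1]$. Its weight on the path is $1$ at the offsets $k(jn+a)$ with $a\in C_j$, and $2^k$ at all other offsets. These other offsets contribute at least $2$. At time $0\le i<k$, the value of $O'$ is therefore

$$Y(i)=e_i\big(1+C_i(y)\big).$$

Give $O$ the interval $[0,k-1]$ in case 1, and $[k-1,k-1]$ in case 2. In both cases, its value at time $0$ is $\max_{i<k}Y(i)=1+\Psi(y)$.

In case 3, give $O$ the interval $[0,k-1]$ and the weights $w_i^1=2^i$. Here $Y$ is nonincreasing, so the value of $O$ is

$$\max_{i<k}\,2^i\min_{j\le i}Y(j)=\max_{i<k}\,2^iY(i)=1+\Psi(y).$$

Only the weights of $O'$ depend on $\Psi$. ∎

*Proof of Theorem 1(b).* Map labeled examples $(y,\Psi(y))$ to the signals $s_y$. Their labels allow us to simulate all noiseless comparisons. Run the ranking learner, and negate its output if the exponent in Lemma 6 is $-1$. Writing $H(y)$ for the resulting score of $s_y$, we obtain

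$$\Pr[\Psi(y)=1,\ \Psi(y')=0,\ H(y)\le H(y')]\le\varepsilon\tag{7}$$

for independent $y,y'$.

If $\Pr[\Psi=0]\le\sqrt\varepsilon$, the constant classifier $1$ has error at most $\sqrt\varepsilon$. Otherwise, let $\theta$ be the largest value of $H$ with $\Pr[\Psi=0,\,H\ge\theta]\ge\sqrt\varepsilon$. Then $\Pr[\Psi=0,\,H>\theta]<\sqrt\varepsilon$, and (7) gives $\Pr[\Psi=1,\,H\le\theta]\le\sqrt\varepsilon$.

In either case, some threshold of $H$ has error at most $2\sqrt\varepsilon$. Thresholds of a fixed score have VC dimension at most one. Minimizing the empirical error on a fresh polynomial-size sample therefore finds one with error at most $3\sqrt\varepsilon$, with high probability. This learns $\Psi$ in polynomial time. ∎

*Remark.* Under the same hardness assumption, the learner of Theorem 1(a) cannot also be polynomial in the template size. The template $\bigvee_{j<k}\square(s^j\ge0)$ is alternation-free. With intervals $[0,n-1]$, values $s^j(a)=1+y_a$, and time weights $1$ on $C_j$ and $2$ elsewhere, its robustness is $1+\Psi(y)$.

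### B. A Bounded Number of Copies Does Not Suffice

The next result concerns a user whose preferences are expressed exactly by one copy. It shows that additional copies have a computational role, separate from their effect on rank-capacity.

**Theorem 3.** *Fix $S\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner for the alternation-free template $\Diamond(s^1\ge0)\land\Diamond(s^2\ge0)$, with all operators tunable, always outputs a replication of size at most $S$.*

*Proof.* Dinur, Regev, and Smyth [14] prove that, for every constant $\chi\ge2$, it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $\chi$-colorable. Take $\chi=4^S$ and a hypergraph on $\{0,\dots,n-1\}$ with at least one edge.

Give both operators the interval $[0,n-1]$. For a vertex set $W$, let both coordinates of $s_W(t)$ equal $1+\mathbf 1\{t\in W\}$. Let $\mathcal D$ be uniform on the $M$ signals given by singletons and edges. Simulate a user who prefers edges to singletons and is otherwise indifferent. Run the learner with $\varepsilon=1/(2M^2)$ and $\delta=1/3$, stopping it at its time bound. Accept if it outputs a replication $H$ of size at most $S$ that ranks every edge above every singleton.

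Suppose there is a proper 2-coloring. Give the $i$th Eventually weight $1$ on the $i$th color class and $1/2$ elsewhere, and give the conjunction unit weights. The robustness is $2$ on edges and $1$ on singletons, so the simulation is valid. Any misordered edge–singleton pair contributes more than $\varepsilon$ to the error. We therefore accept with probability at least $2/3$.

Conversely, suppose we accept, and let $\theta$ be the minimum of $H$ over the edges. The test $H(s_W)\ge\theta$ is a Boolean function of at most $2S$ tests of the form

$$\max_t\,c_t\big(1+\mathbf 1\{t\in W\}\big)\ge\theta,\qquad c_t>0.$$

A nonempty set passes such a test exactly when one of its singletons does. Color each vertex by the outcomes on its singleton. A monochromatic edge would have the same outcomes as its vertices, although $H\ge\theta$ on the edge and $H<\theta$ on the vertices. Thus this is a proper coloring with at most $4^S$ colors. The procedure has one-sided error, which gives $\mathrm{NP}\subseteq\mathrm{RP}$. ∎

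## VI. Application to Published Specifications

The Formula 1 specification of [4] is a conjunction of Always and Eventually operators applied to propositional formulas. Its template is alternation-free. In the model of Section III, it is therefore learnable in time polynomial in the number of laps, with all weights tunable.

The navigation task of [1], [4] has the template

$$\Diamond(\text{in }A\lor\text{in }B)\ \land\ \Diamond\square(\text{in }C)\ \land\ \square\lnot(\text{in }U)\ \land\ \square(\text{in }E).$$

Its only alternation is $\Diamond\square(\text{in }C)$. Freezing the inner Always makes Theorem 1(a) apply, while the arrival-time weights and all other weights remain tunable. Theorem 1(b) does not apply directly to the unfrozen task, because its predicates share coordinates. It does apply to the underlying pattern $\Diamond\square\mu$, even when the outer operator is frozen.

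## VII. Conclusion, Limitations, and Future Work

For fixed WSTL templates with threshold predicates on distinct coordinates, and assuming that DNF is hard to learn, efficient learning to rank is possible exactly in the absence of alternation. The positive result holds for arbitrary predicates and needs no complexity assumption. It returns a formula equivalent to the original specification. Unless NP = RP, the freedom to use an unbounded number of copies is necessary even for two reachability tasks.

The polynomial bounds have large exponents, which in our proof grow exponentially with the number of blocks, and we have not implemented the algorithm. A replication is also harder to interpret than a single valuation. The guarantee assumes that some valuation explains the user's preferences up to monotone noise, and that each sampled signal is compared with many others. It does not cover misspecified users or arbitrary distributions on pairs. Finally, the hardness results use specially chosen intervals and signals. Whether alternating templates become learnable under natural restrictions on the system dynamics remains open.

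## References

[1] R. Karagulle, G. A. Cardona, N. Ozay, and C.-I. Vasile, "Expressive power of WSTL formulas for learning to rank," arXiv:2609.22464, 2026.

[2] N. Mehdipour, C.-I. Vasile, and C. Belta, "Specifying user preferences using weighted signal temporal logic," *IEEE Control Systems Letters*, 2021.

[3] R. Karagulle et al., "A safe preference learning approach for personalization with applications to autonomous vehicles," arXiv:2311.02099, 2023.

[4] R. Karagulle, C.-I. Vasile, and N. Ozay, "Safe and optimal learning from preferences via weighted temporal logic with applications in robotics and Formula 1," arXiv:2511.08502, 2025.

[5] L. Pitt and L. G. Valiant, "Computational limitations on learning from examples," *Journal of the ACM*, 1988.

[6] M.-F. Balcan, E. Vitercik, and C. White, "Learning combinatorial functions from pairwise comparisons," *COLT*, 2016.

[7] H. R. Varian, "Non-parametric tests of consumer behaviour," *Review of Economic Studies*, 1983.

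[8] A. Ehrenfeucht and D. Haussler, "Learning decision trees from random examples," *Information and Computation*, 1989.

[9] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *Journal of the ACM*, 1989.

[10] N. B. Shah, S. Balakrishnan, and M. J. Wainwright, "Feeling the Bern: Adaptive estimators for Bernoulli probabilities of pairwise comparisons," *IEEE Transactions on Information Theory*, 2019.

[11] P. Auer, P. M. Long, and A. Srinivasan, "Approximating hyper-rectangles: Learning and pseudorandom sets," *Journal of Computer and System Sciences*, 1998.

[12] A. Daniely and G. Vardi, "From local pseudorandom generators to hardness of learning," *COLT*, 2021; arXiv:2101.08303.

[13] A. Daniely and S. Shalev-Shwartz, "Complexity theoretic limitations on learning DNF's," *COLT*, 2016.

[14] I. Dinur, O. Regev, and C. Smyth, "The hardness of 3-uniform hypergraph coloring," *Combinatorica*, 2005.

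[15] M. Alekhnovich, M. Braverman, V. Feldman, A. R. Klivans, and T. Pitassi, "The complexity of properly learning simple concept classes," *Journal of Computer and System Sciences*, 2008.
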